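# GMRES for normal matrices with eigenvalues on a prescribed curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how slowly GMRES can converge, up to its next-to-last step, for a normal matrix of order $n$ whose eigenvalues must lie in a given compact set $E\subset\mathbb C\setminus\{0\}$. If $E$ surrounds the origin, then for every $n$, every positive nonincreasing convergence curve of length $n$ is generated by such a matrix. No other compact subset of $\mathbb C\setminus\{0\}$ has this property. This extends a theorem of Greenbaum and Strakoš from the unit circle to all Jordan curves around the origin.

Next, let $p$ have degree $n-1$ and $p(0)=1$. If $E$ separates the zeros of $p$ from the origin, then $p$ is the $(n-1)$st GMRES polynomial for such a matrix, with relative residual norm at least $\min_E|p|$. Hence the lower bound of Liesen and Tichý, taken over all $n$-point subsets of $E$, is exact on the lemniscates $|p|=\varepsilon<1$ and asymptotically exact on analytic Jordan curves that avoid the origin. An example shows that the classical lower bound from potential theory can fail in step $n-1$, even for a convex set with analytic boundary.

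*Key words:* GMRES, normal matrices, prescribed convergence, worst-case residual, min-max problem, topological degree

*AMS subject classification:* 15A29, 30C15, 30E10, 65F10

## 1 Introduction

The convergence of GMRES [16] for a normal matrix is usually estimated from a set $E$ known to contain the eigenvalues; see [2, 5] for surveys. The relative residual norm in step $i$ is at most

$$M_i^E\equiv\min_{p\in\pi_i}\max_{\lambda\in E}|p(\lambda)|,$$

where $\pi_i$ consists of the polynomials of degree at most $i$ with $p(0)=1$. This bound ignores the order $n$ of the matrix, although GMRES terminates by step $n$. It is attained on a subset of at most $2i+1$ points of $E$ [15], which shows its sharpness only in the first half of the iteration.

For the other end of the iteration, Liesen and Tichý [11] gave an explicit formula for $M_i^S$ when $S$ has $i+1$ points, i.e., for the worst-case residual norm in step $n-1$. Consider

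$$B_i^E\equiv\sup_{S\subseteq E,\ |S|=i+1}M_i^S\ \le\ M_i^E. \tag{1.1}$$

This is their lower bound, applied to $E$. It is also the best possible *upper* bound in step $i$ for normal matrices of order $i+1$ with eigenvalues in $E$. A lower bound on $B_i^E$ therefore limits what their formula can gain over $M_i^E$. Applied to the $2i+1$ points above, [11, Theorem 3.2] gives $B_i^E\ge M_i^E/(i+1)$. For real sets equality holds in (1.1); see [13] for intervals and [11, Section 3.2.1]. In [11, Section 5] the quality of the bound for roots of unity is explained by the presence of subsets that resemble regular polygons. We show that closed curves contain suitable subsets for topological reasons, with no need for symmetry.

Several earlier results are related. Greenbaum and Strakoš [9] showed that every GMRES convergence curve is generated by a unitary matrix; see also [7]. If normality is given up, the eigenvalues can be prescribed as well [10], and so can any admissible harmonic Ritz values [6]. The normal matrices that admit complete stagnation are characterized by algebraic conditions in [20] and [11].

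The closest predecessor comes from numerical integration. Barrow and Stroud [1] used topological degree to prove that the value at an interior point of a Jordan domain is reproduced, for all harmonic polynomials of degree less than $n$, by a positive formula with $n$ boundary nodes. In GMRES terms this says that complete stagnation is possible with eigenvalues on the boundary. That special case of our theorems, and the idea of using degree theory, are due to them.

We prove two existence theorems. The first determines the compact sets $E\not\ni0$ on which normal matrices generate *all* convergence curves: they are the sets that surround the origin. The second prescribes the GMRES polynomial $p$ in step $i=n-1$ and yields

$$\min_E|p|\ \le\ B_i^E\ \le\ M_i^E\ \le\ \max_E|p|$$

whenever $E$ separates the zeros of $p$ from the origin. Bounds of the type $\min_E|p|\le M_i^E$ are familiar consequences of Rouché's theorem, cf. [19]. The new point is that $i+1$ eigenvalues suffice, which is the smallest possible number.

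Section 2 collects the tools, and Sections 3 and 4 prove the two theorems. Section 5 applies them to specific sets. Section 6 discusses their limits, using an example constructed in the Appendix. Rounding errors are not considered.

## 2 Basic concepts

Let $A\in\mathbb C^{n\times n}$, $n\ge2$, be normal with distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_n$. Let the initial residual $r_0$ have unit norm and nonzero coordinates $\varrho_j$ in an orthonormal eigenvector basis. We call $w_j\equiv|\varrho_j|^2$ the weights. The GMRES residuals satisfy

$$\|r_i\|^2=\min_{p\in\pi_i}\sum_{j=1}^n w_j|p(\lambda_j)|^2 .$$

Let $\varphi_0=1,\varphi_1,\dots,\varphi_{n-1}$ be the orthonormal polynomials, with positive leading coefficients, of the measure $\sum_j w_j\delta_{\lambda_j}$. They depend continuously on the eigenvalues and weights. Expanding $p$ in this basis and using Cauchy's inequality gives

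$$\|r_i\|^{-2}=1+\sum_{k=1}^i|\varphi_k(0)|^2,\qquad i=0,\dots,n-1. \tag{2.1}$$

We write $\mathbb D$ for the open unit disk, $\mathbb T$ for its boundary, and $\mathbf i$ for the imaginary unit.

### 2.1 The $(n-1)$st GMRES step

The Lagrange polynomials of $S=\{\lambda_1,\dots,\lambda_n\}$ have the values $l_j(0)=\prod_{k\ne j}\lambda_k/(\lambda_k-\lambda_j)$. By [11, Theorem 2.1], the residual norm and the GMRES polynomial in step $n-1$ satisfy

$$\|r_{n-1}\|^{-2}=\sum_{j=1}^n\frac{|l_j(0)|^2}{w_j},\qquad p_{n-1}(\lambda_j)=\|r_{n-1}\|^2\,\frac{\overline{l_j(0)}}{w_j}. \tag{2.2}$$

By [11, Theorem 3.1], the worst case occurs when $w_j$ is proportional to $|l_j(0)|$, and its residual norm is

$$M_{n-1}^S=\Big(\sum_{j=1}^n|l_j(0)|\Big)^{-1}. \tag{2.3}$$

**Lemma 2.1.** *Let $0<a\le|\lambda_j|\le b$ for all $j$, and let $\|r_{n-1}\|\ge\varepsilon>0$. Then all weights and all distances $|\lambda_j-\lambda_k|$, $j\neq k$, are bounded below by a positive number depending only on $a,b,\varepsilon,n$.*

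*Proof.* By (2.2), $|l_j(0)|^2\le w_j/\varepsilon^2\le1/\varepsilon^2$. Every factor of $l_j(0)$ has modulus at least $a/(2b)$. This bounds $w_j$ from below. It also bounds each factor $|\lambda_k|/|\lambda_k-\lambda_j|$ from above. □

### 2.2 Separating sets

**Definition 2.1.** *A compact set $E\subset\mathbb C\setminus\{0\}$ separates $\theta\in\mathbb C\cup\{\infty\}$ from the origin if $\theta$ and $0$ lie in different components of $(\mathbb C\cup\{\infty\})\setminus E$. It surrounds the origin if it separates $\infty$ from the origin.*

For a compact set $K\subset\mathbb C$, let $U$ be the unbounded component of $\mathbb C\setminus K$. We call the components of $\mathbb C\setminus\overline U$ the *inner domains* of $K$. Every bounded component of $\mathbb C\setminus K$ lies in one of them.

An inner domain $\Omega$ is bounded and satisfies $\partial\Omega\subseteq\partial U\subseteq K$. It is simply connected, because $\overline U\cup\{\infty\}$ is connected. Hence there is a conformal map $\psi$ of $\mathbb D$ onto $\Omega$, and all limit points of $\psi(\zeta)$ as $|\zeta|\to1$ lie in $\partial\Omega$.

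## 3 Prescribed convergence curves

**Theorem 3.1.** *For a compact set $E\subset\mathbb C\setminus\{0\}$ the following are equivalent.*

*(a) $E$ surrounds the origin.*

*(b) For every $n\ge2$ and all numbers $1=f_0\ge f_1\ge\dots\ge f_{n-1}>0$ there are a normal matrix $A\in\mathbb C^{n\times n}$ with eigenvalues in $E$ and an initial residual such that $\|r_i\|=f_i$ for $i=0,\dots,n-1$.*

*If (a) holds, one eigenvalue can be prescribed anywhere on the boundary of the inner domain containing the origin, and thus anywhere on $E$ if $E$ is a Jordan curve. Alternatively, if $E$ is symmetric about the real axis, then $A$ and $r_0$ can be chosen real.*

*Proof.* If (a) fails, the origin lies in the unbounded component of $\mathbb C\setminus E$. By Runge's theorem some polynomial has $p(0)=1$ and $\max_E|p|<1$. Thus $M_k^E<1$ for some $k$, and (b) fails for $n=k+1$ and $f_k=1$.

Now assume (a). Define $y\in\mathbb R^{n-1}$ by $y_k=(f_k^{-2}-f_{k-1}^{-2})^{1/2}$. By (2.1), the curve is generated whenever $\varphi_k(0)=y_k$ for $k=1,\dots,n-1$. Consider the parameter set

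$$X=\Big\{(\theta,w):\ 0=\theta_1<\theta_2<\dots<\theta_n<2\pi,\quad w_j>0,\quad \sum_{j}w_j=1\Big\}.$$

It is a bounded open convex subset of a real affine space of dimension $2n-2$.

*Step 1: the unit circle.* Let $H_0(\theta,w)=(\varphi_1(0),\dots,\varphi_{n-1}(0))$, computed for the eigenvalues $e^{\mathbf i\theta_j}$ and the weights $w_j$. We claim that $H_0:X\to\mathbb C^{n-1}$ is bijective.

We use the finite form of Verblunsky's theorem [17, Chapters 1 and 2]. The probability measures on $\mathbb T$ with exactly $n$ atoms correspond bijectively to the sequences $(\alpha_0,\dots,\alpha_{n-1})\in\mathbb D^{n-1}\times\mathbb T$ through

$$P_0=1,\qquad P_{k+1}(z)=zP_k(z)-\overline{\alpha_k}\,z^k\,\overline{P_k(1/\bar z)}.$$

The atoms are the zeros of $P_n$. For $k<n$, $P_k$ is the monic orthogonal polynomial of degree $k$, its zeros lie in $\mathbb D$, and its squared norm is $\prod_{j<k}(1-|\alpha_j|^2)$. Hence

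$$\varphi_k(0)=-\overline{\alpha_{k-1}}\,\prod_{j<k}(1-|\alpha_j|^2)^{-1/2},\qquad k=1,\dots,n-1.$$

The map $\alpha\mapsto-\bar\alpha(1-|\alpha|^2)^{-1/2}$ is a bijection of $\mathbb D$ onto $\mathbb C$. Therefore arbitrary values $\varphi_k(0)$ determine $\alpha_0,\dots,\alpha_{n-2}$ successively and uniquely. The point $1$ is an atom for exactly one $\alpha_{n-1}\in\mathbb T$, given by $\overline{\alpha_{n-1}}=P_{n-1}(1)/\overline{P_{n-1}(1)}$. This proves the claim.

*Step 2: analytic curves.* Let $g$ be analytic and injective on a neighborhood of $\overline{\mathbb D}$, with $g(0)=0$. Put

$$\gamma_0(\zeta)=\zeta,\qquad \gamma_t(\zeta)=\frac{g(t\zeta)}{t\,g'(0)},\quad 0<t\le1.$$

This function is continuous and nonzero on $[0,1]\times\mathbb T$, and injective in $\zeta$. Define $H_t$ like $H_0$, but with the eigenvalues $\gamma_t(e^{\mathbf i\theta_j})$. Then $H_t(x)$ is continuous on $[0,1]\times X$.

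If $H_t(x)=y$, then $\|r_{n-1}\|=f_{n-1}$. By Lemma 2.1 and the uniform continuity of $\gamma$, all solutions $x$, for all $t$, lie in one compact subset of $X$. Choose an open set $X'$ that contains this subset and whose closure lies in $X$.

The Brouwer degree $\deg(H_t,X',y)$ is defined and independent of $t$; see [4, Chapter 1]. For $t=0$ it equals $\pm1$, since $H_0$ is continuous and injective and takes the value $y$ in $X'$. Hence $H_1(x)=y$ has a solution. Multiplying a matrix by $g'(0)$ does not change its GMRES residuals. Thus the curve $f_0,\dots,f_{n-1}$ is generated with eigenvalues on $g(\mathbb T)$, one of which is $g(1)$.

*Step 3: general sets.* Let $\Omega$ be the inner domain of $E$ containing the origin, let $\psi:\mathbb D\to\Omega$ be conformal with $\psi(0)=0$ and $\psi'(0)>0$, and let $\lambda_*\in\partial\Omega$. Choose nonzero $\zeta_m\in\mathbb D$ with $\psi(\zeta_m)\to\lambda_*$. Then $|\zeta_m|\to1$.

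Apply Step 2 to $g(\zeta)=\psi(\zeta_m\zeta)$. Along a subsequence the weights converge, and the eigenvalues converge to points of $\partial\Omega\subseteq E$, the first of which is $\lambda_*$. Since $0\notin E$, Lemma 2.1 shows that the limiting eigenvalues are distinct and the limiting weights are positive. By continuity they generate the same curve.

*Step 4: real data.* If $E$ is symmetric, then so is $\Omega$, and $\psi$ has real Taylor coefficients. In Step 3 take real $\zeta_m\to1$, so that every $\gamma_t$ commutes with conjugation.

Conjugation of the measure $\sum_j w_j\delta_{e^{\mathbf i\theta_j}}$ acts on $X$ as an affine involution, and it conjugates the value of $H_t$. Its fixed point set $X_{\mathbb R}$ is open and convex in an affine space of dimension $n-1$, and $H_t(X_{\mathbb R})\subseteq\mathbb R^{n-1}$. Since $H_0$ is bijective on $X$, it maps $X_{\mathbb R}$ bijectively onto $\mathbb R^{n-1}$. Steps 2 and 3 therefore apply within $X_{\mathbb R}$ and produce a symmetric measure.

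Represent each pair $a\pm\mathbf ib$, $b\neq0$, with common weight $w$ by the block $\left[\begin{smallmatrix}a&-b\\ b&a\end{smallmatrix}\right]$ and the residual components $[\sqrt{2w},0]^T$. Together with the real eigenvalues this gives a real normal $A$ and a real $r_0$. □

**Remark 3.1.** The residual vectors can be prescribed too. For any nonsingular matrix, the GMRES residuals satisfy $r_j^Hr_k=\|r_k\|^2$ for $j\le k$, so their Gram matrix depends only on the curve. Suppose that $E$ surrounds the origin and that a GMRES run for some matrix of order $n$ terminates exactly in step $n$. After a unitary change of basis, the matrix of Theorem 3.1 produces the same vectors $r_0,\dots,r_{n-1}$. For $E=\mathbb T$ this is the result of [9].

**Remark 3.2.** In general a second eigenvalue cannot be prescribed. On $\mathbb T$, complete stagnation forces $\alpha_0=\dots=\alpha_{n-2}=0$, so the eigenvalues form a regular polygon.

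## 4 Worst-case residual norm in step $n-1$

We now allow sets that do not surround the origin. By (2.2), the GMRES polynomial satisfies $p_{n-1}(\lambda_j)l_j(0)>0$ for all $j$. The following lemma produces eigenvalues that satisfy these conditions for a given polynomial, after the substitution $z=1/\lambda$.

**Lemma 4.1.** *Let $K\subset\mathbb C$ be compact, and let $q$ be a monic polynomial of degree $i\ge1$ whose zeros lie in bounded components of $\mathbb C\setminus K$. Then there are distinct points $z_0,\dots,z_i\in K$ such that, with $\omega(z)=\prod_{j=0}^i(z-z_j)$,*

$$\nu_j\equiv\frac{q(z_j)}{\omega'(z_j)}>0,\qquad j=0,\dots,i.$$

*Proof.* For any distinct nodes, comparing leading coefficients in the Lagrange formula gives $\sum_j\nu_j=1$. It therefore suffices to make the arguments of all $\nu_j$ equal.

*Step 1: the nodes.* Let $\Omega_1,\dots,\Omega_N$ be the inner domains of $K$ that contain zeros of $q$. Let $m_\kappa$ be the number of zeros in $\Omega_\kappa$, counted with multiplicity, and let $\psi_\kappa:\mathbb D\to\Omega_\kappa$ be conformal. Put $g_\kappa(\zeta)=\psi_\kappa(t\zeta)$, with $t<1$ so close to $1$ that these zeros lie in $g_\kappa(\mathbb D)$.

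Fix a node $z_0\in\partial\Omega_1$. The sets $D_\kappa=g_\kappa(\overline{\mathbb D})$ are disjoint and do not contain $z_0$. On the boundary of $D_\kappa$ we place the $m_\kappa$ nodes $g_\kappa(e^{\mathbf is_{\kappa,j}})$, where

$$s_{\kappa,1}\le\dots\le s_{\kappa,m_\kappa}\le s_{\kappa,m_\kappa+1}\equiv s_{\kappa,1}+2\pi. \tag{4.1}$$

This gives $i+1$ nodes in total. We write $s$ for the collection of all parameters, and $d_{\kappa,j}=s_{\kappa,j+1}-s_{\kappa,j}$ for the gaps.

*Step 2: the arguments.* Fix $\kappa$ and omit it from the notation. Put $\zeta_j=e^{\mathbf is_j}$, and let $g(\beta_1),\dots,g(\beta_m)$, $|\beta_k|<1$, be the zeros in $\Omega$. The divided difference $G(\zeta,\eta)=(g(\zeta)-g(\eta))/(\zeta-\eta)$, with $G(\zeta,\zeta)=g'(\zeta)$, is continuous and nonzero on $\overline{\mathbb D}\times\overline{\mathbb D}$.

If all nodes are distinct, the value of $q/\omega'$ at $g(\zeta_j)$ is

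$$\frac{\zeta_j^{\,m}}{\prod_{k\ne j}(\zeta_j-\zeta_k)}\;R(\zeta_j,s), \tag{4.2}$$

where

$$R(\zeta,s)=G(\zeta,\zeta)\,\prod_{k=1}^m\frac{(1-\beta_k/\zeta)\,G(\zeta,\beta_k)}{G(\zeta,\zeta_k)}\cdot\frac{\prod_a(g(\zeta)-a)}{\prod_z(g(\zeta)-z)}.$$

Here $a$ and $z$ run through the zeros and the nodes outside $D$, respectively.

For $\zeta\in\mathbb T$ the factors $1-\beta_k/\zeta$ have positive real part. Every other factor is the restriction of a continuous nonzero function on $\overline{\mathbb D}$ or $\overline{\mathbb D}\times\overline{\mathbb D}$, and so has a continuous logarithm there. Hence $R$ has a bounded continuous argument $b(\zeta,s)$, defined for all $\zeta\in\mathbb T$ and all $s$ satisfying (4.1). For the same reason $q(z_0)/\omega'(z_0)$ has a bounded continuous argument $\Theta_0(s)$.

We have $\zeta_j-\zeta_k=2\mathbf i\,e^{\mathbf i(s_j+s_k)/2}\sin\frac{s_j-s_k}2$. If all gaps are positive, the sine has the sign of $j-k$, and an argument of (4.2) is

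$$\Theta_j(s)=s_j+\frac12\sum_{k=1}^m(s_j-s_k)-\frac\pi2(2j-m-1)+b(\zeta_j,s),\qquad j=1,\dots,m. \tag{4.3}$$

We use (4.3) to define $\Theta_j$ continuously also when gaps vanish, and we put $\Theta_{m+1}\equiv\Theta_1$. Then $\Theta_1-s_1$ is bounded. If $d_j=0$ with $j<m$, then $\Theta_j-\Theta_{j+1}=\pi$. If $d_m=0$, then $\Theta_m-\Theta_1=(m+2)\pi-(m-1)\pi=3\pi$. Thus

$$d_j=0\quad\Longrightarrow\quad\delta_j\equiv\max\{0,\Theta_j-\Theta_{j+1}\}>0. \tag{4.4}$$

*Step 3: a fixed point.* Restore the index $\kappa$, and choose $C$ such that $|s_{\kappa,1}-\Theta_{\kappa,1}+\Theta_0|\le C$ for all $\kappa$ and $s$. Use as coordinates the numbers $s_{\kappa,1}\in[-C,C]$ and the gaps $d_{\kappa,j}\ge0$, where $\sum_jd_{\kappa,j}=2\pi$. They range over a compact convex set, which is mapped continuously into itself by

$$s_{\kappa,1}\mapsto s_{\kappa,1}-\Theta_{\kappa,1}+\Theta_0,\qquad d_{\kappa,j}\mapsto2\pi\,\frac{d_{\kappa,j}+\delta_{\kappa,j}}{2\pi+\sum_k\delta_{\kappa,k}}.$$

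The second formula is the standard device from Nash's proof of the existence of equilibria. By Brouwer's theorem there is a fixed point. At this point

$$\Theta_{\kappa,1}=\Theta_0,\qquad 2\pi\,\delta_{\kappa,j}=d_{\kappa,j}\sum_k\delta_{\kappa,k}.$$

By (4.4) no gap vanishes, so the nodes are distinct. For each $\kappa$, the numbers $\delta_{\kappa,j}$ are then either all positive or all zero. They cannot all be positive, because the cyclic differences $\Theta_{\kappa,j}-\Theta_{\kappa,j+1}$ add up to zero. So these differences are nonpositive with sum zero, and hence vanish. All arguments equal $\Theta_0$, and all $\nu_j$ are positive.

*Step 4: the limit.* Let $t\to1$. Along a subsequence the nodes converge to points of $K$, and the $\nu_j$ converge in $[0,1]$. The identities $q(z_j)=\nu_j\omega'(z_j)$ persist in the limit. Since $q$ has no zero in $K$, the limits satisfy $\nu_j>0$ and $\omega'(z_j)\ne0$. □

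**Theorem 4.1.** *Let $E\subset\mathbb C\setminus\{0\}$ be compact, $n\ge2$, and $p\in\pi_{n-1}$. Suppose that $E$ separates every zero of $p$ from the origin, where $\infty$ counts as a zero if $\deg p<n-1$. Then there are a normal matrix of order $n$, whose spectrum $S\subseteq E$ consists of $n$ points, and an initial residual for which $p$ is the $(n-1)$st GMRES polynomial. Moreover,*

$$\min_E|p|\ \le\ M_{n-1}^S\ \le\ B_{n-1}^E\ \le\ M_{n-1}^E\ \le\ \max_E|p|. \tag{4.5}$$

*Proof.* Lemma 4.1 applies to $K=\{1/\lambda:\lambda\in E\}$ and the monic polynomial $q(z)=z^{n-1}p(1/z)$. Number the resulting nodes $z_1,\dots,z_n$ and put $\lambda_j=1/z_j$. Then $l_j(0)=z_j^{n-1}/\omega'(z_j)$, so that

$$p(\lambda_j)\,l_j(0)=\nu_j>0,\qquad j=1,\dots,n.$$

Choose $w_j$ proportional to $|l_j(0)|/|p(\lambda_j)|$. By (2.2), $p_{n-1}$ agrees with a constant multiple of $p$ at $n$ points. Both polynomials belong to $\pi_{n-1}$, so $p_{n-1}=p$.

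Since $\sum_j|p(\lambda_j)||l_j(0)|=\sum_j\nu_j=1$, formula (2.3) becomes

$$M_{n-1}^S=\frac{\sum_j|l_j(0)|\,|p(\lambda_j)|}{\sum_j|l_j(0)|}\ \ge\ \min_E|p|.$$

The other inequalities in (4.5) follow from the definitions. □

**Remark 4.1.** The separation hypothesis cannot be dropped. Let $\theta\notin E$ be a nonzero point that $E$ does not separate from the origin. Suppose that for infinitely many $n$, the polynomial $(1-\lambda/\theta)^{n-1}$ is the $(n-1)$st GMRES polynomial for $n$ eigenvalues in $E$ and positive weights.

By (2.2), the measures $\sum_j\nu_j\delta_{z_j}$ are then probability measures on $K$. Their Cauchy transforms $\sum_j\nu_j/(z-z_j)=q(z)/\omega(z)$ vanish to order $n-1$ at $1/\theta$. The transform of a weak limit vanishes throughout the unbounded component of $\mathbb C\setminus K$. This is impossible, since it behaves like $1/z$ at infinity.

**Remark 4.2.** Lemma 4.1 is a converse of the weighted Gauss–Lucas theorem: any $i$ points inside a Jordan curve are the equilibrium points of $i+1$ positive charges on the curve. For the circle this is known, with nodes obtained from Blaschke products [3, 8]. For fixed nodes, the positivity of the $\nu_j$ is the criterion studied in [12].

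## 5 Examples

*Sets that surround the origin.* Taking $p=1$ in (4.5) gives $B_i^E=M_i^E=1$ for every $i$. For Jordan curves this is the GMRES form of [1].

*Lemniscates.* Let $p\in\pi_{n-1}$ have degree exactly $n-1$, and let $0<\varepsilon<1$. The set $E=\{\lambda:|p(\lambda)|=\varepsilon\}$, which need not be connected, separates the zeros of $p$ from the origin. Hence

$$B_{n-1}^E=M_{n-1}^E=\varepsilon .$$

The weights in the proof of Theorem 4.1 are now proportional to $|l_j(0)|$, so they are the worst-case weights. We obtain a converse of [11, Theorem 3.1]: *every such pair $(p,\varepsilon)$ is the worst-case polynomial and worst-case residual norm in step $n-1$ for some normal matrix of order $n$.*

*Analytic curves.* Let $E$ be an analytic Jordan curve with the origin in its exterior. Let $\Phi$ map this exterior conformally onto that of $\mathbb D$, with $\Phi(\infty)=\infty$. The asymptotic convergence factor is $\rho=1/|\Phi(0)|$.

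The Faber polynomial $F_i$ is the polynomial part of $\Phi^i$ at infinity, and $\epsilon_i\equiv\max_E|F_i-\Phi^i|$ tends to zero geometrically [18]. By the maximum principle, $|F_i-\Phi^i|\le\epsilon_i$ in the whole exterior. If $\epsilon_i<1$, all zeros of $F_i$ therefore lie inside $E$, and (4.5) with $p=F_i/F_i(0)$ gives

$$\frac{1-\epsilon_i}{1+\epsilon_i}\,\rho^i\ \le\ B_i^E\ \le\ M_i^E\ \le\ \frac{1+\epsilon_i}{1-\epsilon_i}\,\rho^i. \tag{5.1}$$

Thus $B_i^E/M_i^E$ tends to one geometrically.

*Ellipses.* Let $E$ be the closed elliptic region with foci $c\pm d$ and semi-axes $d\cosh\xi$ and $d\sinh\xi$, where $d,\xi>0$ and $c>d\cosh\xi$. With the Chebyshev polynomial $T_i$, put $p(\lambda)=T_i((c-\lambda)/d)/T_i(c/d)$. On $\partial E$ the modulus of the numerator lies between $\sinh(i\xi)$ and $\cosh(i\xi)$. This gives the usual bound $M_i^E\le C_i\equiv\cosh(i\xi)/T_i(c/d)$.

Theorem 4.1, applied to $\partial E$, gives $B_i^E\ge\sinh(i\xi)/T_i(c/d)$. The $i+1$ alternation points of $p$ on the focal segment give $B_i^E\ge1/T_i(c/d)$. Since $\cosh^2=1+\sinh^2$,

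$$C_i/\sqrt2\ \le\ B_i^E\ \le\ M_i^E\ \le\ C_i .$$

For each of these ellipses and every $i$, the Chebyshev bound cannot be improved by more than the factor $\sqrt2$, even for normal matrices of order $i+1$.

## 6 Concluding discussion

*1. What an inclusion set can tell.* For a compact set $E\not\ni0$ there are two cases. If $E$ does not surround the origin, then $M_k^E<1$ for some $k$. Since $M_{mk}^E\le(M_k^E)^m$, all normal matrices with eigenvalues in $E$ obey one linear convergence bound. If $E$ surrounds the origin, then normality, the order of the matrix and the set $E$ together impose no restriction on the residual norms before step $n$, other than monotonicity.

*2. The bound from potential theory.* For a closed Jordan domain $E\not\ni0$ one has $M_i^E\ge\rho^i$ for all $i$, see [5]. The real case and (5.1) suggest that $B_i^E\ge\rho^i$ might hold as well. The Appendix shows that this is false, so the factor on the left of (5.1) cannot be removed. We do not know whether $B_i^E/\rho^i$ is bounded below by an absolute constant for all Jordan domains.

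*3. Finite sets.* Our proofs move the eigenvalues continuously along closed curves and give no formula for their positions. A finite set separates no points, so the theorems do not decide the conjecture of [11] on finite spectra.

## Appendix

**Proposition A.1.** *There is a compact convex set $E\not\ni0$ with analytic boundary for which $B_2^E<\rho^2$.*

*Proof.* For a triple $Z=\{z_1,z_2,z_3\}$ of distinct points write

$$\omega(z)=\prod_j(z-z_j)=z^3-\sigma_1z^2+\sigma_2z-\sigma_3,\qquad m(Z)=\Big(\sum_j\frac1{|\omega'(z_j)|}\Big)^{-1},\qquad \mu_j=\frac{m(Z)}{|\omega'(z_j)|}.$$

The function $m$ extends continuously, with value zero, to triples with repeated points. Let $q(z)=z^2-c$ with small $c>0$. From $\sum_jq(z_j)/\omega'(z_j)=1$ we get

$$m(Z)\le\sum_j\mu_j|q(z_j)|. \tag{A.1}$$

*Step 1: extremal triples.* Call $Z$ extremal if $m(Z)\ge1$ and all $|q(z_j)|\le1$. Then equality holds in (A.1), so $y_j\equiv q(z_j)\in\mathbb T$ and $\mu_j=q(z_j)/\omega'(z_j)$. The mean $\langle u\rangle=\sum_j\mu_ju(z_j)$ is thus the second divided difference of $uq$. In particular,

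$$\langle1/q\rangle=\langle z/q\rangle=0,\qquad\langle z\rangle=\sigma_1,\qquad\langle q\rangle=\sigma_1^2-\sigma_2-2c.$$

Conjugating the first two relations gives $\langle q\rangle=\langle\bar zq\rangle=0$. At the nodes, $\bar zq-z=(|z|^2-1)z-c\bar z=O(c)$. Hence $\sigma_1=O(c)$ and $\sigma_2=\sigma_1^2-2c$. All estimates in this step are uniform over extremal triples.

Put $\tau=y_1y_2y_3$ and $s=y_1+y_2+y_3=\sigma_1^2-2\sigma_2-3c=c-\sigma_1^2$. Then

$$\bar s\tau=\sum_{j<k}y_jy_k=\sigma_2^2-2\sigma_1\sigma_3-2c(\sigma_1^2-2\sigma_2)+3c^2,$$

so that $-2\sigma_1\sigma_3=c\tau+O(c^2)$. Since $\sigma_3^2=\prod_j(y_j+c)=\tau+O(c)$, squaring yields $\sigma_1^2=c^2\tau/4+O(c^3)$.

The $y_j$ satisfy $y^3-sy^2+\bar s\tau y-\tau=0$. Averaging this equation, once after division by $y$ and once as it stands, gives $\langle q^2\rangle=-\bar s\tau$ and $\langle q^3\rangle=\tau(1-|s|^2)$. Therefore

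$$\langle q^2+cq^3\rangle=\overline{\sigma_1}^{\,2}\tau-c\tau|s|^2=\frac{c^2}4+O(c^3). \tag{A.2}$$

Fix $c$ so small that the real part of (A.2) is positive for all extremal triples and the curve $|q|=1$ has positive curvature.

*Step 2: a perturbation.* For small $t>0$, the function $\chi_t(v)=v-t(v^{-1}+cv^{-2})$ maps $|v|>1$ conformally onto the complement of a compact set $Y_t$ of logarithmic capacity one. The set $K_t=q^{-1}(Y_t)$ also has capacity one [14, Theorem 5.2.5]. Its boundary is a small analytic perturbation of the curve $|q|=1$, so $K_t$ is convex. For $v\in\mathbb T$,

$$|\chi_t(v)|=1-t\,h(v)+O(t^2),\qquad h(v)=\operatorname{Re}(v^2+cv^3).$$

Suppose that for a sequence $t\to0$ there are triples in $K_t$ with $m(Z)\ge1$. Write $q(z_j)=\eta_j\chi_t(v_j)$ with $0\le\eta_j\le1$ and $v_j\in\mathbb T$. By (A.1),

$$\sum_j\mu_jh(v_j)\le O(t).$$

A subsequence of the triples converges to an extremal triple, and then $v_j\to y_j$. In the limit $\operatorname{Re}\langle q^2+cq^3\rangle\le0$, which contradicts Step 1. So we can fix a small $t$ such that $m_*\equiv\max_{Z\subset K_t}m(Z)<1$.

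*Step 3: a shift.* Let $E=x+K_t$ with $x>0$ large. For the eigenvalues $x+z_j$ we have $|l_j(0)|=x^2(1+O(1/x))/|\omega'(z_j)|$, uniformly in $Z\subset K_t$. By (2.3), $x^2B_2^E\to m_*<1$ as $x\to\infty$. Since $K_t$ has capacity one, $x\rho\to1$. Hence $B_2^E<\rho^2$ for large $x$. □
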